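\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\hT}{\widehat T}
\newcommand{\hTw}{\widehat T^{\mathrm w}}
\newcommand{\hX}{\widehat X}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clco}{clco}
\DeclareMathOperator{\dist}{dist}

\title{The Weakest Second-Order Constraint Qualification for Strong KKT
Conditions in Nonsmooth Multiobjective Fractional Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

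\begin{document}
\maketitle

\begin{abstract}
We study second-order strong Karush--Kuhn--Tucker (KKT) conditions at Borwein
properly efficient solutions of a nonsmooth multiobjective fractional
programming problem (NMFP) in a reflexive Banach space. Chen, Liu, Lv, Ghosh and
Yao proved such conditions under an Abadie-type regularity condition and showed
that a Guignard-type condition is not enough. We determine what is needed between
the two. For $p$ objectives, it suffices to compare the $p$-dimensional linear
images of the second-order linearizing and tangent cones. The resulting theorem
contains theirs, and it also admits piecewise smooth inequality and equality
constraints and any pointed closed convex ordering cone. When the equality
constraints are strictly differentiable, the corresponding constraint
qualification is necessary as well as sufficient. Under a pointedness assumption,
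it says exactly that the faces of dimension at most $p$ of the linearizing cone
are tangent. Polynomial examples show that it becomes strictly stronger with each
additional objective.
\end{abstract}

\noindent\textbf{Keywords} Multiobjective fractional programming $\cdot$
Strong KKT conditions $\cdot$ Proper efficiency $\cdot$
Weakest second-order constraint qualification

\section{Introduction}

\emph{Multiobjective fractional programming} deals with the simultaneous
minimization of several ratios, such as cost per unit of output or risk per unit
of return. A multiplier rule for such a problem is most informative when no
objective receives the multiplier zero. Rules with this property are called
\emph{strong} KKT conditions. They usually require a properly efficient solution
and a regularity condition that links the feasible set to its linearization.

First-order strong KKT conditions were obtained by Maeda \cite{Maeda} and, for
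properly efficient solutions, by Burachik and Rizvi \cite{BR}. Kawasaki
\cite{Kawasaki} introduced second-order Abadie and Guignard qualifications for
scalar problems. Feng and Li \cite{FL} used the projective second-order tangent
cone of Penot \cite{Penot} to derive second-order strong KKT conditions for $C^1$
data. Abadie-type conditions also underlie the primal results of Xiao et al.\
\cite{XTYW} for Lipschitz data and the results of Tuyen \cite{Tuyen} for
$C^{1,1}$ data. For scalar problems, second-order conditions under metric
subregularity are given in \cite{GYZ,LXZ}. Our starting point is the main theorem
of Chen, Liu, Lv, Ghosh and Yao \cite[Theorem 3.2]{CLLGY}. It yields second-order
strong KKT conditions for NMFP with Clarke regular, G\^ateaux differentiable data
under a generalized second-order Abadie-type regularity condition (GSOARC). An
example in that paper shows that the Guignard-type counterpart (GSOGRC) does not
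suffice.

At first order, the weakest constraint qualifications are known. Gould and Tolle
\cite{GT} proved that Guignard's condition is the weakest for one objective.
Haeser and Ramos \cite{HR} treated several objectives by means of a
multiobjective normal cone. Stein and Volk \cite{SV} extended their approach, in
terms of generalized polar cones, to proper efficiency and other solution
concepts.

\begin{framed}
\noindent We know of no second-order counterpart of these multiobjective results.
The aim of this paper is to find the weakest constraint qualification under which
every Borwein properly efficient solution of a problem with $p$ objectives
satisfies the second-order strong KKT conditions, and to describe it
geometrically.
\end{framed}

For this purpose we attach to a cone $S$ a decreasing sequence of \emph{shadow
hulls} $\sh_qS$, which runs from a closed convex hull down to a weak closure.
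Theorem \ref{thm:dual} shows that the tangent cone in GSOARC may be replaced by
the $p$-th shadow hull of a larger tangent cone. It also replaces the
differentiability and Clarke regularity of the constraints by polyhedrality of
their subdifferentials, and it allows a general ordering cone, an extension
proposed in \cite[Section 6]{CLLGY}. Theorems \ref{thm:converse} and
\ref{thm:weakest} show that the hull cannot be enlarged. Theorem \ref{thm:faces}
turns the new qualification into a test on finitely many faces.

Section \ref{sec:2} fixes the notation and introduces the hulls. The multiplier
rule is proved in Section \ref{sec:3} and its converse in Section \ref{sec:4}.
Section \ref{sec:5} contains the facial test and two families of examples, and
Section \ref{sec:6} concludes the paper.

\section{Preliminaries}\label{sec:2}

Throughout, $U$ is an open subset of a real reflexive Banach space $Z$, and
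$Z\times\R$ carries the norm $(\|w\|^2+r^2)^{1/2}$. Cones contain the origin and
need not be convex. The contingent cone $T(S,x)$ consists of the limits of
sequences $d_n$ such that $x+\tau_nd_n\in S$ for some $\tau_n\to0^+$. The space
$\R^p$ is ordered by a pointed closed convex cone $P\ne\{0\}$, and
\[
P^\#:=\{\lambda\in\R^p:\lambda^\top y>0\ \text{ for all }y\in P\setminus\{0\}\}.
\]
This set is nonempty, and it equals $\R^p_{++}$ when $P=\R^p_+$.

\begin{framed}
\noindent Given $f:U\to\R^p$, $F:U\to\R^p_{++}$, $g:U\to\R^m$ and $h:U\to\R^l$,
we consider
\[
\text{(NMFP)}\qquad \min\ \Phi(x):=
\Big(\frac{f_1(x)}{F_1(x)},\dots,\frac{f_p(x)}{F_p(x)}\Big)^{\!\top}
\quad\text{s.t.}\quad x\in X,
\]
where $X:=\{x\in U:g(x)\in-\R^m_+,\ h(x)=0\}$. A point $x_0\in X$ is fixed, and
all data are Lipschitz near $x_0$. We put $s:=\Phi(x_0)$ and $K:=\{1,\dots,l\}$.
\end{framed}

\begin{definition}\label{def:borwein}\cite{Borwein}
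The point $x_0$ is \emph{locally Borwein properly efficient} if it has a
neighborhood $V$ such that
$T(\Phi(X\cap V)+P,\Phi(x_0))\cap(-P)=\{0\}$.
If $V=Z$ can be taken, it is \emph{Borwein properly efficient}.
\end{definition}

\begin{definition}\cite{Clarke,PZ}
For a real function $\vartheta$ that is Lipschitz near $x_0$, the Clarke
derivative, the Clarke subdifferential and the P\'ales--Zeidan derivative are
\begin{gather*}
\vartheta^\circ(x_0;w):=\limsup_{y\to x_0,\ t\to0^+}
\frac{\vartheta(y+tw)-\vartheta(y)}{t},\qquad
\partial\vartheta(x_0):=\{\xi\in Z^*:\xi\le\vartheta^\circ(x_0;\cdot)\},\\
\vartheta^{\circ\circ}(x_0;v):=\limsup_{t\to0^+}
\frac{\vartheta(x_0+tv)-\vartheta(x_0)-t\vartheta^\circ(x_0;v)}{t^2/2}.
\end{gather*}
If the last upper limit is a finite limit, it is written $\vartheta''(x_0;v)$.
\end{definition}

Recall that
$\vartheta^\circ(x_0;w)=\max\{\langle\xi,w\rangle:\xi\in\partial\vartheta(x_0)\}$
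\cite[Proposition 2.1.2]{Clarke}. If $\partial\vartheta(x_0)=\{\xi\}$, then this
formula for $\pm\vartheta$ and the Lipschitz property give
\begin{equation}\label{eq:strict}
\frac{\vartheta(y_n+\tau_nw_n)-\vartheta(y_n)}{\tau_n}\to\langle\xi,w\rangle
\quad\text{whenever } y_n\to x_0,\ \tau_n\to0^+,\ w_n\to w.
\end{equation}
A function that is Clarke regular and G\^ateaux differentiable at $x_0$ has a
singleton subdifferential there. We call $\vartheta$ \emph{strictly Fr\'echet
differentiable} at $x_0$, with derivative $\xi$, if the Lipschitz constant of
$\vartheta-\xi$ on the ball of radius $\delta$ about $x_0$ tends to $0$ with
$\delta$. In that case \eqref{eq:strict} holds even if $w_n\to w$ only weakly.

\begin{proposition}\label{prop:quot}
Let $\varphi_i:=f_i-s_iF_i$. Then
$\partial\Phi_i(x_0)=\partial\varphi_i(x_0)/F_i(x_0)$. If
$\Phi_i^\circ(x_0;v)=0$, then
$\Phi_i^{\circ\circ}(x_0;v)=\varphi_i^{\circ\circ}(x_0;v)/F_i(x_0)$.
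\end{proposition}

\begin{proof}
The function $\Phi_i-s_i=\varphi_i/F_i$ differs from $\varphi_i/F_i(x_0)$ by
$\varphi_i\,(1/F_i-1/F_i(x_0))$. This is a product of two Lipschitz functions
that vanish at $x_0$, so its Lipschitz constant on the ball of radius $\delta$ is
$O(\delta)$. The first formula follows. In the second, both first-order terms
vanish, and it remains to use $F_i(x_0+tv)\to F_i(x_0)>0$.
\end{proof}

Fix $v\in Z$ and put $\bar v:=(v,0)$. A continuous linear map
$M:Z\times\R\to\R^q$ is called \emph{admissible} if $M\bar v=0$.

\begin{definition}
For $q\ge1$, the \emph{$q$-th shadow hull} of a cone $S\subseteq Z\times\R$ is
\[
\sh_qS:=\{z\in Z\times\R: Mz\in\cl M(S)
\text{ for every admissible }M:Z\times\R\to\R^q\}.
\]
\end{definition}

This is a conic variant of the visual hull of Meisters and Ulam \cite{MU}.

\begin{proposition}\label{prop:hull}
Let $\overline S:=S+\R\bar v$. Then:
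\begin{enumerate}[\rm(i)]
\item $\sh_qS$ is a weakly closed cone, it is invariant under translation by
$\R\bar v$, and $\overline S\subseteq\sh_{q+1}S\subseteq\sh_qS$;
\item $\sh_1S=\clco\overline S$;
\item $\bigcap_q\sh_qS$ is the weak closure of $\overline S$. If
$\dim Z=n<\infty$ and $v\neq0$, then $\sh_qS=\cl\overline S$ for all $q\ge n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Admissible maps are weakly continuous, vanish on $\R\bar v$, and can be
padded with a zero component.

(ii) For an admissible functional $M$, the set $\cl M(S)$ is $\{0\}$, $\R_+$,
$-\R_+$ or $\R$. Hence $z\notin\sh_1S$ if and only if some admissible functional
is nonpositive on $S$ and positive at $z$. The admissible functionals that are
nonpositive on $S$ are exactly the continuous linear functionals that are
nonpositive on $\overline S$. The separation theorem now gives (ii).

(iii) If $z$ is outside the weak closure of $\overline S$, then
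$M_0z\notin\cl M_0(\overline S)$ for some continuous linear
$M_0:Z\times\R\to\R^q$. This closed set is invariant under translation by
$\R M_0\bar v$. Composing $M_0$ with the orthogonal projection onto
$(M_0\bar v)^\perp$ therefore gives an admissible $M$ with $Mz\notin\cl M(S)$.
Together with (i), this proves the first claim. In the situation of the second
claim, $M$ has rank at most $n$, so it can be regarded as a map into $\R^n$.
\end{proof}

\section{Second-order strong KKT conditions under shadow regularity}\label{sec:3}

From now on the direction $v$ satisfies
\begin{equation}\label{eq:v}
v\in T(X,x_0),\qquad g_j^\circ(x_0;v)\le0\ \text{ if }g_j(x_0)=0,\qquad
h_k^\circ(x_0;v)=0\ \ (k\in K).
\end{equation}
We write $J(x_0,v):=\{j:g_j(x_0)=g_j^\circ(x_0;v)=0\}$. A \emph{polytope} is the
convex hull of finitely many points.

\begin{framed}
\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
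\item For $j\in J(x_0,v)$ and $k\in K$, the sets $\partial g_j(x_0)$ and
$\partial h_k(x_0)$ are polytopes, and $b_j:=g_j^{\circ\circ}(x_0;v)$ and
$c_k:=h_k^{\circ\circ}(x_0;v)$ are finite.
\item Each $\partial\Phi_i(x_0)$ is a singleton $\{B_i\}$, the map
$B:=(B_1,\dots,B_p)^\top$ satisfies $Bv\in-P$, and $a\in\R^p$ is a vector with
\begin{equation}\label{eq:a}
\lim_{t\to0^+}\dist\Big(\frac{\Phi(x_0+tv)-\Phi(x_0)-tBv}{t^2/2},\ a-P\Big)=0.
\end{equation}
\end{enumerate}
\end{assumption}
\end{framed}

Maxima and minima of finitely many $C^1$ functions have polytopes as
subdifferentials. Condition \eqref{eq:a} holds with $a=\Phi''(x_0;v)$ whenever
this derivative exists. For $P=\R^p_+$ it holds with
$a_i=\Phi_i^{\circ\circ}(x_0;v)$ whenever these numbers are finite. For that
cone, \eqref{eq:v} and $Bv\in-P$ say that $v$ is critical in the sense of
\cite{CLLGY}.

The linearized objective and the two linearizing cones are
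\begin{align*}
A(w,r)&:=Bw+ra,\\
L&:=\{(w,r)\in Z\times\R_+:\ g_j^\circ(x_0;w)+rb_j\le0\ (j\in J(x_0,v)),\ \
h_k^\circ(x_0;w)+rc_k=0\ (k\in K)\},\\
\widetilde C^2&:=\{z\in L:Az\in-P\}.
\end{align*}
For $P=\R^p_+$ and $a=\Phi^{\circ\circ}(x_0;v)$, the cone $\widetilde C^2$ is the
projective second-order linearizing cone of \cite{CLLGY}. If some $h_k$ is
nondifferentiable, $L$ need not be convex.

\begin{definition}
Let $\hX:=\{(w,r)\in Z\times\R_+:x_0+\sqrt{2r}\,v+w\in X\}$. The \emph{lifted
tangent cone} is $\hT:=T(\hX,0)$. The \emph{weak lifted tangent cone} $\hTw$
consists of the weak limits of sequences $z_n$ such that $\tau_nz_n\in\hX$ for
some $\tau_n\to0^+$.
\end{definition}

Clearly $T(X,x_0)\times\{0\}\subseteq\hT\subseteq\hTw$, and $\hT=\hTw$ in finite
dimensions.

\begin{definition}
The \emph{shadow regularity condition} and the \emph{shadow constraint
qualification} of index $q$, at $x_0$ in the direction $v$, are
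\[
(\mathrm{SRC}_q)\quad \widetilde C^2\subseteq\sh_q\hT,
\qquad\qquad
(\mathrm{SCQ}_q)\quad L\subseteq\sh_q\hTw .
\]
\end{definition}

\begin{remark}\label{rem:compare}\leavevmode
\begin{enumerate}[(i)]
\item Penot's cone $\widetilde T^2$ consists of the limits of pairs $(w_n,r_n)$
with $r_n>0$ and $x_0+t_nv+\frac12r_n^{-1}t_n^2w_n\in X$, where $t_n\to0^+$ and
$t_n/r_n\to0$. Taking $\tau_n=t_n^2/(2r_n)$ shows that
$\widetilde T^2\subseteq\hT$. GSOARC is the inclusion
$\widetilde C^2\subseteq\widetilde T^2$, so it implies $\mathrm{SRC}_q$ for every
$q$. GSOGRC is the inclusion $\widetilde C^2\subseteq\clco\widetilde T^2$, and it
implies $\mathrm{SRC}_1$.
\item The factor $r_n^{-1}$ is used in \cite[Lemma 2.3]{CLLGY} but is missing
from \cite[Definition 3.2]{CLLGY}. With that definition read literally, GSOARC
says that $(w,1)\in\widetilde T^2$ whenever $(w,r)\in\widetilde C^2$. This also
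gives $\widetilde C^2\subseteq\hT$, because $\hT$ is a closed cone: apply it to
$(w/r,1)$ if $r>0$, and to $(nw,0)$ with $n\to\infty$ if $r=0$.
\end{enumerate}
\end{remark}

\begin{theorem}[Primal condition]\label{thm:primal}
Let $x_0$ be locally Borwein properly efficient and let Assumption
\ref{ass}{\rm(ii)} hold. Then $Bv=0$, and no $z\in\sh_p\hT$ satisfies
$Az\in-P\setminus\{0\}$. If $\Phi$ is strictly Fr\'echet differentiable at $x_0$,
the same is true for $\sh_p\hTw$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the contingent cone in Definition \ref{def:borwein}. It is closed
and $\Gamma\cap(-P)=\{0\}$. Since $v\in T(X,x_0)$, formula \eqref{eq:strict} with
$y_n=x_0$ gives $Bv\in\Gamma$. Hence $Bv=0$.

Let $(w,r)\in\hT$. Choose $(w_n,r_n)\to(w,r)$ and $\tau_n\to0^+$ with
$\tau_n(w_n,r_n)\in\hX$. Put
\[
t_n:=\sqrt{2\tau_nr_n},\qquad y_n:=x_0+t_nv,\qquad x_n:=y_n+\tau_nw_n .
\]
Then $x_n\in X$, and both $x_n$ and $y_n$ tend to $x_0$. By \eqref{eq:a} there
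are $e_n\in P$ and $\varepsilon_n\to0$ such that
$\Phi(y_n)-\Phi(x_0)=\tau_nr_n(a-e_n+\varepsilon_n)$; if $r_n=0$, take
$e_n=\varepsilon_n=0$. Using \eqref{eq:strict}, we obtain
\[
\frac{\Phi(x_n)+\tau_nr_ne_n-\Phi(x_0)}{\tau_n}
=\frac{\Phi(x_n)-\Phi(y_n)}{\tau_n}+r_n(a+\varepsilon_n)\longrightarrow Bw+ra .
\]
Thus $A(\hT)\subseteq\Gamma$. Since $Bv=0$, the map $A$ is admissible, and so
$A(\sh_p\hT)\subseteq\cl A(\hT)\subseteq\Gamma$.

If $\Phi$ is strictly Fr\'echet differentiable, the same argument applies to
$\hTw$, because weakly convergent sequences are bounded and \eqref{eq:strict}
remains valid for them.
\end{proof}

To pass to multipliers we need a theorem of the alternative for the possibly
nonconvex cone $L$. Alternatives with sublinear inequalities and linear equations
can be found in \cite{JN}. We handle the nonlinear equations with the
Poincar\'e--Miranda theorem \cite{Kulpa}: a continuous map $H:[-1,1]^l\to\R^l$
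has a zero if, for every $k$, $H_k\le0$ on the facet $u_k=1$ and $H_k\ge0$ on the
facet $u_k=-1$.

\begin{lemma}\label{lem:alt}
Let Assumption \ref{ass} hold. If no $z\in L$ satisfies $Az\in-P\setminus\{0\}$,
then there are $\lambda\in P^\#$, $\mu_j\ge0$, $\eta_j\in\partial g_j(x_0)$
$(j\in J(x_0,v))$, and $\nu_k\in\R$, $\zeta_k\in\partial h_k(x_0)$ $(k\in K)$
such that
\begin{align}
\sum_{i=1}^p\lambda_iB_i+\sum_{j\in J(x_0,v)}\mu_j\eta_j
+\sum_{k\in K}\nu_k\zeta_k&=0,\label{eq:kkt1}\\
\sum_{i=1}^p\lambda_ia_i+\sum_{j\in J(x_0,v)}\mu_jb_j
+\sum_{k\in K}\nu_kc_k&\ge0.\label{eq:kkt2}
\end{align}
The converse holds if every $\partial h_k(x_0)$ is a singleton.
\end{lemma}

\begin{proof}
For $\sigma\in\{-1,1\}^l$, let $L_\sigma$ be the set of pairs $(w,r)$ with
\[
-r\le0,\qquad \langle\eta,w\rangle+rb_j\le0,\qquad
\sigma_k(\langle\zeta,w\rangle+rc_k)\le0
\]
for all $j\in J(x_0,v)$, $\eta\in\partial g_j(x_0)$, $k\in K$ and
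$\zeta\in\partial h_k(x_0)$. It is enough to impose these inequalities at the
finitely many vertices of the subdifferentials. Factoring out the common kernel
of these functionals and of $A$ shows that $A(L_\sigma)$ is a polyhedral cone. In
particular, it is closed.

Suppose first that $A(L_\sigma)\cap(-P)=\{0\}$ for some $\sigma$. Strict
separation of $A(L_\sigma)$ from a compact convex base of $-P$ gives
$\lambda\in P^\#$ with $\lambda^\top Az\ge0$ on $L_\sigma$. By Farkas' lemma,
$-\lambda^\top A$ is a nonnegative combination of the functionals defining
$L_\sigma$. Collect the terms that belong to the same constraint, using the
convexity of its subdifferential. The $w$-component of the resulting identity is
\eqref{eq:kkt1}, and the $r$-component gives \eqref{eq:kkt2}.

It remains to exclude the case in which every $L_\sigma$ contains a point
$z_\sigma$ with $Az_\sigma\in-P\setminus\{0\}$. For $l=0$ it contradicts the
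hypothesis directly. For $l\ge1$ and $u\in[-1,1]^l$, form the convex combination
\[
z(u)=(w(u),r(u)):=\sum_\sigma\Big(\prod_{k=1}^l\frac{1+\sigma_ku_k}{2}\Big)z_\sigma .
\]
It satisfies all the inequalities in the definition of $L$. Also
$Az(u)\in-P\setminus\{0\}$, since this set is convex. Put
$H_k(u):=h_k^\circ(x_0;w(u))+r(u)c_k$, a continuous function. If $u_k=1$, only
the points $z_\sigma$ with $\sigma_k=1$ have nonzero weight. Then
$\langle\zeta,w(u)\rangle+r(u)c_k\le0$ for all $\zeta\in\partial h_k(x_0)$, so
$H_k(u)\le0$. In the same way, $H_k(u)\ge0$ if $u_k=-1$. The Poincar\'e--Miranda
theorem provides $u$ with $H(u)=0$. Then $z(u)\in L$, contrary to the hypothesis.

For the converse, let $z=(w,r)\in L$. Apply \eqref{eq:kkt1} to $w$ and add $r$
times \eqref{eq:kkt2}. The terms with $\mu_j$ are nonpositive and those with
$\nu_k$ vanish. Hence $\lambda^\top Az\ge0$, which rules out
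$Az\in-P\setminus\{0\}$.
\end{proof}

\begin{theorem}[Dual condition]\label{thm:dual}
Let $x_0$ be locally Borwein properly efficient and let Assumption \ref{ass}
hold. Suppose that one of the following is satisfied:
\begin{enumerate}[\rm(a)]
\item $\mathrm{SRC}_p$ holds;
\item $\Phi$ is strictly Fr\'echet differentiable at $x_0$ and
$\widetilde C^2\subseteq\sh_p\hTw$.
\end{enumerate}
Then the second-order strong KKT conditions \eqref{eq:kkt1}--\eqref{eq:kkt2} hold
for some $\lambda\in P^\#$, $\mu_j\ge0$, $\nu_k\in\R$,
$\eta_j\in\partial g_j(x_0)$ and $\zeta_k\in\partial h_k(x_0)$.
\end{theorem}

\begin{proof}
A point $z\in L$ with $Az\in-P\setminus\{0\}$ would lie in $\widetilde C^2$, and
hence in the corresponding shadow hull. Theorem \ref{thm:primal} excludes this,
so Lemma \ref{lem:alt} applies.
\end{proof}

\begin{corollary}\label{cor}
Let $P=\R^p_+$, let $x_0$ be locally Borwein properly efficient, and let $v$ be
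critical. Suppose that all data are Clarke regular and G\^ateaux differentiable
at $x_0$. Suppose also that $f_i^{\circ\circ}$, $g_j^{\circ\circ}$,
$h_k^{\circ\circ}$ are finite and $F_i''$ exists at $(x_0;v)$. If
$\mathrm{SRC}_p$ holds with $a=\Phi^{\circ\circ}(x_0;v)$, then there are
$\lambda\in\R^p_{++}$, $\mu\in\R^m_+$ and $\nu\in\R^l$ such that
$\mu_jg_j(x_0)=\mu_jg_j'(x_0)v=0$ for all $j$ and
\begin{gather*}
\sum_i\lambda_i\big(f_i'(x_0)-s_iF_i'(x_0)\big)+\sum_j\mu_jg_j'(x_0)
+\sum_k\nu_kh_k'(x_0)=0,\\
\sum_i\lambda_i\big(f_i^{\circ\circ}(x_0;v)-s_iF_i''(x_0;v)\big)
+\sum_j\mu_jg_j^{\circ\circ}(x_0;v)+\sum_k\nu_kh_k^{\circ\circ}(x_0;v)\ge0 .
\end{gather*}
\end{corollary}

\begin{proof}
All subdifferentials are singletons, and Proposition \ref{prop:quot} gives
$B_i=(f_i'(x_0)-s_iF_i'(x_0))/F_i(x_0)$. The first paragraph of the proof of
Theorem \ref{thm:primal} does not use $a$, and it shows that $Bv=0$. By
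Proposition \ref{prop:quot} again,
$a_i=(f_i^{\circ\circ}(x_0;v)-s_iF_i''(x_0;v))/F_i(x_0)$, which is finite. Apply
Theorem \ref{thm:dual}, rename $\lambda_i/F_i(x_0)$ as $\lambda_i$, and set
$\mu_j=0$ for $j\notin J(x_0,v)$.
\end{proof}

\begin{remark}
By Remark \ref{rem:compare}, Corollary \ref{cor} contains
\cite[Theorem 3.2]{CLLGY}. Example \ref{ex:simplex} below shows that its
regularity condition is strictly weaker than GSOARC, and that $p$ cannot be
replaced by $p-1$.
\end{remark}

The next example has a nondifferentiable equality constraint, so
\cite[Theorem 3.2]{CLLGY} does not apply to it.

\begin{example}
Let $Z=\R^2$, $P=\R^2_+$, $x_0=0$, $v=(1,0)$ and
\[
f_1=-x_2-2x_1^2,\quad f_2=-x_2-x_1^2+x_1^4,\quad F_1=F_2=1+|x_1|,\quad
h=2x_2+|x_2|+x_1^2 .
\]
Then $X=\{x:x_2=-x_1^2\}$. The origin is Pareto efficient, since $\Phi_2>0$ on
$X\setminus\{0\}$. We have $B_1=B_2=(0,-1)$, $a=(-4,-2)$,
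$\partial h(0)=\{0\}\times[1,3]$ and $c_1=2$. The cone
$L=\{(w,r):r\ge0,\ w_2=-2r\}$ lies in $\hT+\R\bar v$, because its points with
$w_1=0$ lie in $\hX$. So $\mathrm{SRC}_2$ holds. Equation \eqref{eq:kkt1} is
solvable for every $\lambda\in\R^2_{++}$, but it forces
$\nu\le\lambda_1+\lambda_2$. The left side of \eqref{eq:kkt2} is then at most
$-2\lambda_1<0$. By Theorem \ref{thm:dual}, the origin is not locally Borwein
properly efficient.
\end{example}

\section{The weakest second-order constraint qualification for NMFP}\label{sec:4}

We first show that no point of $Z\times\R_+$ can be added to $\sh_p\hTw$ in
Theorem \ref{thm:primal}. As in the first-order constructions of \cite{GT} and
\cite[Theorem 6.11]{RW}, we correct a model objective by a small term. Here the
correction must also preserve the second derivative along $v$, so we measure it
in the lifted variables.

\begin{theorem}[Converse primal condition]\label{thm:converse}
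Let $z=(w,r)\in Z\times\R_+$ with $z\notin\sh_p\hTw$. Then there is a map
$f:Z\to\R^p$, Lipschitz on bounded sets, such that:
\begin{enumerate}[\rm(i)]
\item $f$ is strictly Fr\'echet differentiable at $x_0$, $f'(x_0)v=0$, and
$f''(x_0;v)$ exists;
\item $x_0$ is Borwein properly efficient for {\rm NMFP} with all $F_i\equiv1$;
\item $f'(x_0)w+rf''(x_0;v)\in-P\setminus\{0\}$.
\end{enumerate}
If $Z$ is a Hilbert space, $f$ can be chosen of class $C^1$.
\end{theorem}

\begin{proof}
We may assume that $x_0=0$. Choose an admissible $M:Z\times\R\to\R^p$ with
$Mz\notin S:=\cl M(\hTw)$. If $v=0$, then $\hTw$ is the product of a cone in $Z$
with $\R_+$. In that case the map $(w',r')\mapsto M(w',0)$ has the same property,
so we may assume $M(0,1)=0$.

\emph{Step 1: normalization of $M$.} Scale a vector $\lambda_0\in P^\#$ so that
$\lambda_0^\top y>\|y\|$ on $P\setminus\{0\}$. The cone
$P':=\{y:\lambda_0^\top y\ge\|y\|\}$ is closed, convex and pointed, and its
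interior contains $P\setminus\{0\}$. Fix $e\in P$ with $\lambda_0^\top e=1$, and
fix $\beta>0$ such that $P'$ contains the closed ball of radius $\beta$ about
$e$.

Since $Mz\ne0$, we may compose $M$ with an invertible matrix and assume that
$Mz=-e$. For $\varepsilon>0$ the map
\[
R_\varepsilon y:=(\lambda_0^\top y)e+\varepsilon\big(y-(\lambda_0^\top y)e\big)
\]
is invertible and fixes $e$. It sends the base $\{y\in P':\lambda_0^\top y=1\}$
into the ball of radius $2\varepsilon$ about $e$. As $S$ is a closed cone not
containing $-e$, we have $S\cap(-R_\varepsilon P')=\{0\}$ for small
$\varepsilon$. Replacing $M$ by $R_\varepsilon^{-1}M$, and $S$ accordingly, we
obtain
\begin{equation}\label{eq:norm}
Mz=-e,\qquad S\cap(-P')=\{0\}.
\end{equation}
The cone $S+P'$ is closed. Indeed, if a convergent sequence in it had unbounded
summands, normalizing them would give a nonzero point of $S\cap(-P')$. Moreover,
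\eqref{eq:norm} and the pointedness of $P'$ give $(S+P')\cap(-P')=\{0\}$.

\emph{Step 2: a smooth majorant.} For $\tau\ge0$ put
\[
\omega(\tau):=\beta^{-1}\sup\{\dist(Mz',S):z'\in\hX,\ \|z'\|\le\tau\}
\le\beta^{-1}\|M\|\tau .
\]
We claim that $\omega(\tau)/\tau\to0$ as $\tau\to0^+$. Otherwise there are
$\delta>0$, $\tau_n\to0^+$ and $z_n\in\hX$ with $\|z_n\|\le\tau_n$ and
$\dist(Mz_n/\tau_n,S)\ge\delta$. By reflexivity, a subsequence of $z_n/\tau_n$
converges weakly, and its limit lies in $\hTw$. Along it, $Mz_n/\tau_n$ converges
to a point of $S$, a contradiction.

The function $\bar\omega(\tau):=\sup_{0<\tau'\le\tau}\omega(\tau')/\tau'$ is
therefore bounded and nondecreasing, and it tends to $0$ as $\tau\to0^+$. Define
\[
\chi(\tau):=\frac1\tau\int_\tau^{2\tau}\bar\omega(u)\,du,\quad\chi(0):=0,
\qquad \theta(\tau):=\int_0^{2\tau}\chi(u)\,du .
\]
Then $\chi$ is continuous and nondecreasing, and $\chi\ge\bar\omega$. Hence
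$\theta$ is $C^1$, $\theta(0)=\theta'(0)=0$, and
$\theta(\tau)\ge\tau\chi(\tau)\ge\omega(\tau)$.

\emph{Step 3: the objective.} Choose $\ell\in Z^*$ with $\ell(v)=1$ if $v\neq0$,
and let $\ell=0$ otherwise. Put
\[
t(x):=\max\{\ell(x),0\},\qquad
\Lambda(x):=\big(x-t(x)v,\ \tfrac12t(x)^2\big),\qquad \rho(x):=\|\Lambda(x)\| .
\]
Write $M(w',r')=Bw'+r'a$, so that $Bv=0$, and define
\[
f(x):=M\Lambda(x)+\theta(\rho(x))e=Bx+\tfrac12t(x)^2a+\theta(\rho(x))e .
\]
The function $\rho$ is Lipschitz on bounded sets and $\rho(0)=0$. Since
$\theta'$ is continuous and vanishes at $0$, the Lipschitz constant of $f-B$ on
shrinking balls about $0$ tends to $0$. Thus $f$ is strictly Fr\'echet
differentiable at $0$, with $f'(0)=B$. If $v\ne0$, then
$f(tv)=\frac12t^2a+\theta(t^2/2)e$ for $t>0$, so $f''(0;v)=a$. If $v=0$, then
$f''(0;v)=0=a$. This proves (i), and (iii) follows from $Mz=-e$.

Let $x\in X$. Then $\Lambda(x)\in\hX$, so $M\Lambda(x)=y+y'$ with $y\in S$ and
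$\|y'\|\le\beta\theta(\rho(x))$. By the choice of $\beta$, we have
$y'+\theta(\rho(x))e\in P'$. Hence $f(X)+P\subseteq S+P'$. The right side is a
closed cone and $f(0)=0$, so it contains $T(f(X)+P,f(0))$. By Step 1 this proves
(ii).

Finally, let $Z$ be a Hilbert space, and take
$\ell=\langle\cdot,v\rangle/\|v\|^2$ if $v\ne0$. Then
$\rho(x)^2=\|x\|^2-t(x)^2\|v\|^2+\frac14t(x)^4$ is $C^1$ and vanishes only at
$0$. So $f$ is $C^1$ away from $0$, and strict differentiability makes $f'$
continuous at $0$.
\end{proof}

\begin{theorem}[Weakest constraint qualification]\label{thm:weakest}
Fix $g$, $h$, $x_0$ and $v$ satisfying \eqref{eq:v} and Assumption
\ref{ass}{\rm(i)}, with every $\partial h_k(x_0)$ a singleton. Fix also $p\ge1$
and the cone $P\subseteq\R^p$. The following are equivalent:
\begin{enumerate}[\rm(a)]
\item $\mathrm{SCQ}_p$ holds.
\item The second-order strong KKT conditions \eqref{eq:kkt1}--\eqref{eq:kkt2} are
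solvable for every objective $\Phi=f/F$ that is strictly Fr\'echet differentiable
at $x_0$, satisfies Assumption \ref{ass}{\rm(ii)}, and has $x_0$ as a locally
Borwein properly efficient solution.
\item They are solvable for those objectives in {\rm(b)} for which $F_i\equiv1$,
$a=f''(x_0;v)$, and $x_0$ is Borwein properly efficient.
\end{enumerate}
If $Z$ is a Hilbert space, {\rm(c)} may be restricted to $f$ of class $C^1$.
\end{theorem}

\begin{proof}
Since $\widetilde C^2\subseteq L$, Theorem \ref{thm:dual}(b) shows that (a)
implies (b). Clearly (b) implies (c). If (a) fails, apply Theorem
\ref{thm:converse} to a point $z\in L\setminus\sh_p\hTw$. This gives an objective
as in (c), of class $C^1$ in the Hilbert case, with $Az\in-P\setminus\{0\}$. By
the converse part of Lemma \ref{lem:alt}, it has no multipliers.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(i)]
\item Condition (a) does not involve $P$. The weakest qualification therefore
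depends on the number of objectives, but not on how they are ordered.
\item By Proposition \ref{prop:hull}, $\mathrm{SCQ}_1$ is the Guignard-type
inclusion $L\subseteq\clco(\hTw+\R\bar v)$. If $v\ne0$ and $p\ge\dim Z$, then
$\mathrm{SCQ}_p$ is the Abadie-type inclusion $L\subseteq\cl(\hT+\R\bar v)$.
\item For $v=0$, $Z=\R^n$, $P=\R^p_+$ and smooth constraints, Theorem
\ref{thm:weakest} is a form of the first-order results in \cite{GT,HR,SV}. We
claim no novelty for that case.
\item As in \cite{GT}, ``weakest'' refers to conditions on the constraints alone
and to a stated class of objectives. Our class requires second-order information
only along $v$, and the objective built in Theorem \ref{thm:converse} need not be
$C^2$.
\end{enumerate}
\end{remark}

\section{A facial characterization of the shadow qualification}\label{sec:5}

In this section Assumption \ref{ass}(i) holds and every $\partial h_k(x_0)$ is a
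singleton. Then $L$ is defined by finitely many continuous linear inequalities,
and $\bar v\in L$. Deleting the inequalities that are strict at $\bar v$ gives
the cone $\overline L:=L+\R\bar v$. Its lineality space
$E:=\overline L\cap(-\overline L)$ is closed, has finite codimension and contains
$\bar v$. Let $L^{(p)}$ be the union of the faces of $\overline L$ whose
dimension modulo $E$ is at most $p$.

Part (i) of the next theorem is a Carath\'eodory-type argument. Part (ii) is a
conic analogue of a principle from convex geometry: a closed set with the same
projections as a convex set must contain its low-dimensional faces; see Barov,
Cobb and Dijkstra \cite{BCD}.

\begin{theorem}[Facial test]\label{thm:faces}
Let $S$ be $\hT$ or $\hTw$.
\begin{enumerate}[\rm(i)]
\item If $L^{(p)}\subseteq\cl(S+\R\bar v)$, then $L\subseteq\sh_pS$.
\item If $S\subseteq\overline L$ and $L\subseteq\sh_pS$, then
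$L^{(p)}\subseteq\cl(S+E)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z\in L$ and let $M:Z\times\R\to\R^p$ be admissible. Among the points
$z'\in\overline L$ with $Mz'=Mz$, choose one whose smallest face $\Delta$ has
minimal dimension modulo $E$. Suppose that this dimension exceeds $p$. Then a
complement of $E$ in $\operatorname{span}\Delta$ contains a vector $d\ne0$ with
$Md=0$. Since $d\notin E$, the line $z'+\R d$ is not contained in $\overline L$.
It therefore meets a proper face of $\Delta$, which contradicts minimality. Hence
$z'\in L^{(p)}$, and $Mz=Mz'\in\cl M(S)$.

(ii) Let $\pi$ be the quotient map onto the finite-dimensional space
$(Z\times\R)/E$. Put $L':=\pi(\overline L)$ and $S':=\cl\pi(S)\subseteq L'$.
Since $\pi$ is open and continuous, $\pi^{-1}(S')=\cl(S+E)$. Suppose that a face
$\Delta$ of $L'$ of dimension $q\le p$ contains a point $u\notin S'$. Then
$u\ne0$ and $q\ge1$.

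Complete $u$ to a basis $u,e_2,\dots,e_q$ of $\operatorname{span}\Delta$. For
small $\varepsilon>0$, the vectors
\[
u^1:=u-\varepsilon\sum_{i=2}^qe_i,\qquad u^i:=u+\varepsilon e_i\quad(2\le i\le q)
\]
form a basis with average $u$ whose convex hull misses $S'$. Let
$\alpha_1,\dots,\alpha_q$ be the dual basis, extended linearly to the quotient
space. Then $\alpha_i(u)=1/q$, and $\min_i\alpha_i<0$ on
$(S'\cap\Delta)\setminus\{0\}$.

Since $L'$ is polyhedral, there is a linear functional $\gamma$ with $\gamma\ge0$
on $L'$ and $L'\cap\ker\gamma=\Delta$. For some $N\in\mathbb N$ we have
\[
\min_i(\alpha_i-N\gamma)<0\quad\text{on }S'\setminus\{0\}.
\]
Otherwise there would be unit vectors $y_N\in S'$ with
$\alpha_i(y_N)\ge N\gamma(y_N)\ge0$ for all $i$. A cluster point would be a unit
vector of $S'\cap\Delta$ at which all $\alpha_i$ are nonnegative.

The map $M:=((\alpha_i-N\gamma)\circ\pi)_{i=1}^q$ is admissible, and $\cl M(S)$
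misses the open orthant $\R^q_{++}$. But $M(L)=M(\overline L)$ contains
$(1/q,\dots,1/q)$. This contradicts $L\subseteq\sh_pS\subseteq\sh_qS$.
\end{proof}

\begin{corollary}\label{cor:faces}
Let $g_j$ $(j\in J(x_0,v))$ and $h_k$ $(k\in K)$ be strictly Fr\'echet
differentiable at $x_0$, and let $g_j''(x_0;v)$ and $h_k''(x_0;v)$ exist. Suppose
that $\cl(\hTw+\R\bar v)$ is invariant under translation by $E$, as it is when
$E=\R\bar v$. Then each of the statements in Theorem \ref{thm:weakest} is
equivalent to
\[
L^{(p)}\subseteq\cl(\hTw+\R\bar v).
\]
\end{corollary}

\begin{proof}
Let $(w,r)\in\hTw$, and define $x_n\in X$ as in the proof of Theorem
\ref{thm:primal}. By \eqref{eq:strict}, we have
$g_j(x_n)/\tau_n\to g_j'(x_0)w+rb_j$ and $h_k(x_n)/\tau_n\to h_k'(x_0)w+rc_k$.
Hence $\hTw\subseteq L$, and both parts of Theorem \ref{thm:faces} apply.
\end{proof}

The first example shows that all levels of the hierarchy are distinct, even when
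the first-order Abadie qualification holds.

\begin{example}\label{ex:simplex}
Let $q\ge1$, and write the points of $Z=\R^{q+1}$ as $x=(u,y_1,\dots,y_q)$. Put
\[
d_i(x):=y_i\ \ (i\le q),\qquad d_{q+1}(x):=u^2-\sum_{i=1}^qy_i,\qquad
g:=-d,\qquad h:=d_1\cdots d_{q+1}.
\]
Take $x_0=0$ and $v=(1,0,\dots,0)$. The first-order linearizing cone is
$\R v\subseteq X$, so the first-order Abadie qualification holds. For $z=(w,r)$
with $w=(w_0,\dots,w_q)$, let
\[
\delta_i(z):=w_i\ \ (1\le i\le q),\qquad \delta_{q+1}(z):=2r-\sum_{i=1}^qw_i .
\]
Since $h'(0)=0$ and $h(tv)=0$, we have $L=\{z:\delta(z)\in\R^{q+1}_+\}$ and
$E=\R\bar v$.

Along a sequence defining $z\in\hT$, we have $d(x_n)/\tau_n\to\delta(z)$. So
$\hT$ lies in the boundary of $L$. Conversely, every boundary point of $L$ with
$w_0=0$ lies in $\hX$, together with its positive multiples. Thus $\hT+\R\bar v$
is the boundary of $L$, which is $L^{(q)}$. By Corollary \ref{cor:faces},
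\[
\mathrm{SCQ}_p\ \text{ holds if and only if }\ p\le q .
\]
As $\dim Z=q+1$, the bound in Proposition \ref{prop:hull}(iii) is sharp. Now let
$P=\R^p_+$ and $F_i\equiv1$, and choose $z^*\in L$ with all $\delta_i(z^*)=1$.
\begin{enumerate}[(i)]
\item Let $q\ge2$ and $f=(d_1-d_2,\ d_2-d_1)$. The origin is Borwein properly
efficient, because $f_1+f_2=0$. Since $z^*\in\widetilde C^2\setminus\hT$, GSOARC
fails. Corollary \ref{cor} still applies.
\item Let $p=q+1$ and $f_i=u^2/(q+2)-d_i$. On $X$ we have $\max_if_i=u^2/(q+2)$
and $\min_if_i\ge-u^2$. So $f(X)+\R^p_+$ lies in the closed cone
$\{y:\min_iy_i+(q+2)\max_iy_i\ge0\}$, which meets $-\R^p_+$ only at $0$. The
origin is therefore Borwein properly efficient, and $\mathrm{SRC}_{p-1}$ holds.
However, every component of $Az^*$ equals $-1/(q+2)$, so by Lemma \ref{lem:alt}
there are no multipliers. Thus, for every $p\ge2$, the index $p$ in Theorem
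\ref{thm:dual} cannot be lowered, even for quadratic objectives and polynomial
constraints.
\end{enumerate}
\end{example}

The second example finds the exact number of objectives that a sparsity
constraint allows.

\begin{example}
Let $1\le\kappa<n$, and let $X$ be the set of vectors in $\R^n$ with at most
$\kappa$ nonzero entries. Describe $X$ by the vanishing of all products of
$\kappa+1$ distinct coordinates. Take $x_0=0$, and let $v\in X$ have
$\kappa_0\ge1$ nonzero entries. Then $L=\R^n\times\R_+$. We claim that
\[
\mathrm{SCQ}_p\ \text{ holds if and only if }\ p\le\kappa-\kappa_0+1 .
\]
Let $W$ be the set of vectors with at most $\kappa-\kappa_0$ nonzero entries
outside the support of $v$. The cones $X\times\{0\}$ and $W\times\R_+$ lie in
$\hX$, and hence in $\hT$.

Let $p\le\kappa-\kappa_0+1$, and let $M(w,r)=Bw+ra$ be an admissible map into
$\R^p$. If $B$ is onto, then $p\le\kappa$ of its columns span $\R^p$, so
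$M(X\times\{0\})=\R^p$. Otherwise $B$ has rank at most $\kappa-\kappa_0$, so
$B(W)=B(\R^n)$ and $M(W\times\R_+)=M(L)$. In both cases $M(L)\subseteq M(\hT)$.

Conversely, let $(w,r)\in\hT$ with $r>0$. For a defining sequence
$t_kv+\tau_kw_k\in X$ we have $\tau_k/t_k\to0$. Its terms are eventually nonzero
on the whole support of $v$, so $w\in W$. Let $M(w,r)$ list $r$ and
$\kappa-\kappa_0+1$ coordinates of $w$ outside that support. Then $M$ is
admissible, and $M(\hT)$ lies in the union of the coordinate hyperplanes. Since
$(1,\dots,1)\in M(L)$, the qualification fails for $p\ge\kappa-\kappa_0+2$.

The same reasoning gives $\widetilde T^2\subseteq W\times\R_+$. Dropping $r$ from
$M$ then shows that $L\not\subseteq\sh_p\widetilde T^2$ for
$p=\kappa-\kappa_0+1$. So Theorem \ref{thm:weakest} would be false with Penot's
cone in place of the lifted cone. Here $E=\R^n\times\{0\}$ and
$L^{(p)}=L=\hT+E$, so the example also shows that the invariance assumption in
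Corollary \ref{cor:faces} cannot be omitted.
\end{example}

\section{Conclusions}\label{sec:6}

The gap between Abadie-type and Guignard-type conditions for second-order strong
KKT rules is governed by the number of objectives. With $p$ objectives, the main
theorem of \cite{CLLGY} remains true under the weaker condition
$\mathrm{SRC}_p$. It also extends to constraints with polyhedral subdifferentials
and to any pointed closed convex ordering cone. When the equality constraints
have singleton subdifferentials, $\mathrm{SCQ}_p$ is the weakest constraint
qualification for strictly Fr\'echet differentiable objectives. In the setting of
Corollary \ref{cor:faces}, it amounts to the tangency of the faces of dimension
at most $p$.

Two questions are left open. One is the exact qualification for the dual
condition when the equality constraints are nondifferentiable, where we have
proved only sufficiency. The other is the weakest qualification for the smaller
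class of $C^2$ objectives.

\end{document}
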